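# A universal fidelity gap between stellar ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for classifying quantum states from their fidelities rely on a gap between the classes. For the stellar rank, a measure of non-Gaussianity, Anai *et al.* used such a gap between ranks zero and one. Here, we ask whether the gap closes as the rank and the number of modes grow, and prove that it does not. A state of exactly $n$ photons, in any number of modes, has fidelity at most $C_1$ with every state of lower stellar rank. We identify the optimal constant $C_1$ as the largest fraction of power that a two-harmonic phase modulator can move into its upper sidebands, and show that $0.684<C_1<0.789$. The kernel learning guarantee therefore extends to all ranks with rank-independent exponents. For Fock states with bounded occupations, the fidelity also decays exponentially in the rank difference. Finally, we determine the stellar rank per copy needed to approximate many copies of any finite-energy pure state. It equals the mean photon number that Gaussian unitaries cannot remove, and below this rate the fidelity vanishes exponentially.

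## I. Introduction

Non-Gaussian states are necessary for quantum advantage with continuous variables, and the stellar rank orders them by the number of photon additions their preparation requires [1–3]. A discrete label is useful in an experiment, however, only if states with different labels can be told apart. Every state of finite rank lies at a positive distance from all states of lower rank [1,3], but this distance depends on the state and can be arbitrarily small.

Anai *et al.* [4] recently turned this distance into a learning guarantee. They classify states $\hat G|\mathbf n\rangle$, with $\hat G$ a Gaussian unitary and $|\mathbf n\rangle$ a multimode Fock state, using a kernel built from fidelities. For ranks zero and one, the fidelity between the classes is at most the single-mode value $3\sqrt3/(4e)\simeq0.478$ [5,6], whatever the number of modes. This constant enters the *exponent* of their resource bounds, so the guarantee carries over to higher ranks only if a similar constant exists there. Existing thresholds for higher Fock states come from nonconvex numerical optimization for few photons and modes [6,7], and the related photon-counting thresholds of Ref. [2] were tested on two modes by Monte Carlo simulation. To our knowledge, no bound uniform in the rank was known, even for one mode.

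Here, we find the optimal bound over all ranks and all numbers of modes. The main idea is to restrict the stellar function to complex lines and then to circles, which reduces the multimode problem to a question about classical phase modulation.

We also treat large rank differences and many copies. The closest result in this regime is that of Wei *et al.* [8], who prove that the approximate border Gaussian rank of tensor powers of a pure non-Gaussian state grows exponentially. A rank-$k$ state on $m$ modes is a limit of superpositions of $\binom{m+k}{k}$ Gaussian states, so their theorem implies that the approximate stellar rank grows linearly. We determine the exact slope.

## II. Fidelity gap for states of definite photon number

The *stellar fidelity* of a pure state $|\psi\rangle$ is [6,7]
$$
f_k(\psi):=\sup\{\langle\psi|\hat\rho|\psi\rangle:\ \hat\rho\text{ has stellar rank at most }k\}.
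$$
It is invariant under Gaussian unitaries. If $|\psi\rangle$ has rank $n$, its stellar robustness is $\sqrt{1-f_{n-1}(\psi)}$.

Intuitively, weak displacement and squeezing act on a highly excited Fock state as phase modulations at the oscillator frequency and at twice that frequency, and a change in photon number corresponds to a sideband. For an integer $t\ge1$, we therefore define
$$
C_t:=\sup_{\varphi}\ \sum_{j\ge t}\left|\int_0^{2\pi}e^{i\varphi(\theta)-ij\theta}\,\frac{d\theta}{2\pi}\right|^2, \tag{1}
$$
where $\varphi$ ranges over real trigonometric polynomials of degree at most two. The following theorem shows that neither small photon numbers nor entanglement between modes can beat this classical limit.

**Theorem 1.** *Let $1\le t\le n$. Every $m$-mode state $|\psi\rangle$ of exactly $n$ photons satisfies*
$$
f_{n-t}(\psi)\ \le\ f_{n+m-1-t}\big(|n+m-1\rangle\big)\ \le\ C_t. \tag{2}
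$$
*The constant is optimal: the single-mode values $f_{n-t}(|n\rangle)$ are nondecreasing in $n$ and converge to $C_t$. Moreover, $C_t\ge2/3$ for every $t$, and*
$$
0.684<C_1\le\frac{3+\sqrt3}{6}<0.789 .
$$

The state $|\psi\rangle$ may be any superposition of Fock states with $n$ photons in total. In particular, the infimum of the stellar robustness over all non-Gaussian states $\hat G|\mathbf n\rangle$ is exactly $\sqrt{1-C_1}>0.459$.

Since $C_t\ge2/3$, a large rank difference alone does not force a small fidelity. It does when the photons are spread over many modes.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $|\mathbf n\rangle$ is a Fock state with $n$ photons in total and at most $d$ in each mode, then*
$$
f_{n-t}(|\mathbf n\rangle)\le e^{-ct/d}\qquad(1\le t\le n).
$$

For $n$ single photons, replacing $t$ of them by their best Gaussian approximations gives the complementary bound $f_{n-t}\ge[3\sqrt3/(4e)]^t$. The output of a boson sampler therefore has $f_{n-t}=e^{-\Theta(t)}$, uniformly in $n$. At any fixed fidelity, approximation saves only a bounded number of units of rank.

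## III. Application of the fidelity gap: classification of higher stellar ranks

Consider the task of separating rank $s$ from all other ranks among states $\hat G|\mathbf n\rangle$. As in Ref. [4], suppose that the rank-$s$ class contains $M$ representatives, and that each of its states has fidelity at least $F_{\rm in}$ with one of them. Given two states of different ranks, we apply Theorem 1 to the one of higher rank. Their fidelity is then at most $F_{\rm out}:=(3+\sqrt3)/6$.

For $F_{\rm in}>F_{\rm out}$, the margin calculation of Ref. [4] now applies. With the kernel $\exp[-(1-F)/\sigma^2]$ and $\sigma^2=(F_{\rm in}-F_{\rm out})/(1+\ln M)$, the margin is
$$
\eta=\frac{e^{-(1-F_{\rm in})/\sigma^2}}{M}-e^{-(1-F_{\rm out})/\sigma^2}=(e-1)(eM)^{-\alpha},
\qquad \alpha=\frac{1-F_{\rm out}}{F_{\rm in}-F_{\rm out}}.
$$
By Theorem S1 of Ref. [4], misclassification probability $\varepsilon$ is reached with $\widetilde O(\eta^{-2}\varepsilon^{-2})$ training states and $\widetilde O(\sigma^{-4}\eta^{-12}\varepsilon^{-12})$ training shots. The value $F_{\rm in}=0.9$ used in that work gives $\alpha<1.9$. These costs depend on the rank, the mode number and the energy only through $M$.

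The proof of Theorem 1 also gives a witness that needs no reference state, because it bounds the entire $n$-photon probability. If counting all photons in a state returns $n$ with probability above $0.789$, the state has stellar rank at least $n$. No knowledge of its mode structure is required.

## IV. Stellar rank of many copies

Definite photon number is essential to Theorem 1. Write a pure state of rank $r\ge1$ as $|\psi\rangle=\hat G|\chi\rangle$, where $|\chi\rangle$ has at most $r$ photons, and let $w$ be the probability that $|\chi\rangle$ has exactly $r$. If $w=1$, Theorem 1 gives $f_{rL-1}(\psi^{\otimes L})\le C_1$ for every $L$. If $w<1$, deleting the top photon-number sector of $|\chi\rangle^{\otimes L}$ gives $f_{rL-1}(\psi^{\otimes L})\ge1-w^L$. Thus, the gap survives tensor powers exactly for Gaussian transforms of states of definite photon number.

To describe how much of the rank survives in general, let $\nu_1,\dots,\nu_m$ be the symplectic eigenvalues of the covariance matrix of $|\psi\rangle$, normalized to one for the vacuum, and set
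$$
\bar n(\psi):=\sum_{j=1}^m\frac{\nu_j-1}{2}.
$$
This is the least mean photon number reachable from $|\psi\rangle$ by a Gaussian unitary [9].

**Theorem 3.** *Let $|\psi\rangle$ be a pure state on finitely many modes with finite mean photon number. If $R>\bar n(\psi)$, then $f_{\lfloor RL\rfloor}(\psi^{\otimes L})\to1$ as $L\to\infty$. If $0\le R<\bar n(\psi)$, there is $c'>0$ such that*
$$
f_{\lfloor RL\rfloor}(\psi^{\otimes L})\le e^{-c'L}\qquad\text{for all }L\ge1 .
$$

The $\epsilon$-approximate stellar rank of Ref. [7], the least rank that reaches fidelity $1-\epsilon$, is therefore $\bar n(\psi)L+o(L)$ for every $0<\epsilon<1$. For example, $(|0\rangle+|1\rangle)/\sqrt2$ has rank one but rate $(\sqrt2-1)/2\simeq0.207$. Post-selected Gaussian protocols cannot increase the stellar rank [7, Theorem 1]. Hence, preparing $|\psi\rangle^{\otimes L}$ from single photons at fixed fidelity consumes at least $\bar n(\psi)L-o(L)$ of them, however small the success probability.

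## V. Conclusion and outlook

We have shown that the fidelity gap behind kernel classification of stellar rank stays open at every rank and mode number, and that its worst case is a classical modulation problem. We have also determined the order of the fidelity exponent for boson-sampling states and the asymptotic stellar rank of every finite-energy pure state.

Three quantitative questions remain. Equation (1) characterizes $C_1$ exactly, but we have only bracketed its numerical value. Its optimality refers to arbitrary states of lower rank, and the best constant when both states have the form $\hat G|\mathbf n\rangle$ may be smaller. Finally, our proof of Theorem 2 gives $c=10^{-4}$, which we have not tried to optimize.

---

# Supplementary Information

## A. STELLAR REPRESENTATION

We identify a state with its stellar function through $|\mathbf n\rangle\leftrightarrow z^{\mathbf n}/\sqrt{\mathbf n!}$, where $z\in\mathbb C^m$. With the Gaussian densities $\gamma_s(z):=(\pi s)^{-m}e^{-|z|^2/s}$, the inner product is $\langle\psi|\phi\rangle=\int\bar\psi\phi\,\gamma_1$. The $j$-photon component $\phi_j$ of $\phi$ is its homogeneous part of degree $j$.

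We use the following standard facts [1,3,6]. A pure state has stellar rank at most $k$ if and only if
$$
\phi=pe^{Q},\qquad Q(z)=\tfrac12z^TBz+\beta^Tz, \tag{A1}
$$
where $p$ is a polynomial of degree at most $k$ and $B$ is complex symmetric with $\|B\|<1$. Equivalently, it is a Gaussian unitary applied to a state of at most $k$ photons. A mixed state has rank at most $k$ if it is a mixture of such states, so it suffices to prove upper bounds for pure $\phi$. With $\hat\Pi_{\le k}$ the projector onto at most $k$ photons,
$$
f_k(\psi)=\sup_{\hat G}\langle\psi|\hat G\hat\Pi_{\le k}\hat G^\dagger|\psi\rangle. \tag{A2}
$$
When we identify $\mathbb C^m$ with $\mathbb R^{2m}$, we write $J$ for multiplication by $i$.

## B. UNIVERSAL GAP AND PROOF OF THEOREM 1

We reduce the problem to one mode, then to the unit circle, and then bound the resulting constant. The classical tools are integration over slices [10], the passage from a weight to a unimodular function used in prediction theory [11], and a version of Cotlar's identity [12].

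### 1. Reduction to a single mode

**Lemma 1.** *If $\phi$ is a normalized $m$-mode state of rank at most $k$, then for every $n$,*
$$\|\phi_n\|^2\le f_{k+m-1}(|n+m-1\rangle).$$

*Proof.* For a unit vector $u\in\mathbb C^m$, define
$$
\phi^{u}(\zeta):=\frac{\zeta^{m-1}\phi(\zeta u)}{\sqrt{(m-1)!}},\qquad\zeta\in\mathbb C .
$$
By Eq. (A1) and $|u^TBu|<1$, this is either zero or a normalizable single-mode vector of rank at most $k+m-1$. Let $u$ be uniform on the sphere. Since $\int|z|^{2j}\gamma_1=(j+m-1)!/(m-1)!$, polar coordinates give
$$
\mathbb E_u|\langle j+m-1|\phi^u\rangle|^2=\frac{(j+m-1)!}{(m-1)!}\,\mathbb E_u|\phi_j(u)|^2=\|\phi_j\|^2 .
$$
Summing over $j$ gives $\mathbb E_u\|\phi^u\|^2=1$. The claim follows by averaging the inequality
$$|\langle n+m-1|\phi^u\rangle|^2\le f_{k+m-1}(|n+m-1\rangle)\,\|\phi^u\|^2. \qquad\square$$

### 2. Reduction to the circle

On the circle $\zeta=e^{i\theta}$, write $\oint$ for the normalized integral, $\|\cdot\|_2$ for the $L^2$ norm, and $\hat g(j)$ for Fourier coefficients. For $q(\zeta)=a\zeta+b\zeta^2$ with $a,b\in\mathbb C$, let $V_q$ be the set of functions $re^q$, where $r$ is a finite linear combination of the powers $\zeta^j$ with $j\le-t$.

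**Lemma 2.** $\displaystyle\sup_q\ \sup_{0\ne g\in V_q}\frac{|\hat g(0)|^2}{\|g\|_2^2}=C_t$.

*Proof.* Let $H$ be the closed span of $\{\zeta^j:j\le-t\}$. The bounded functions $e^{\pm\bar q}$ contain only nonpositive frequencies, so both map $H$ into itself. Hence $e^{-\bar q}H=H$, and the closure of $V_q$ is $e^qH=UH$ with $U:=e^{q-\bar q}$.

Since $|U|=1$, the functions $U\zeta^{-j}$ with $j\ge t$ form an orthonormal basis of this space. The inner supremum is the squared norm of the projection of the constant function $1$ onto it, which is $\sum_{j\ge t}|\hat U(j)|^2$.

Finally, $U=e^{i\varphi}$ with $\varphi=2\operatorname{Im}q$. This gives every $\varphi$ in Eq. (1) up to an irrelevant additive constant. $\square$

**Lemma 3.** *For $n\ge t$ we have $f_{n-t}(|n\rangle)\le C_t$, and $f_{n-t}(|n\rangle)\to C_t$ as $n\to\infty$.*

*Proof.* Let $\phi$ be a single-mode state of rank at most $n-t$. For each radius $\rho>0$, the function $\zeta^{-n}\phi(\rho\zeta)$ belongs to $V_q$ with $q(\zeta)=Q(\rho\zeta)$. Lemma 2 gives
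$$
|\phi_n(\rho)|^2\le C_t\oint|\phi(\rho\zeta)|^2 .
$$
Integrating against $2\rho e^{-\rho^2}d\rho$ yields $|\langle n|\phi\rangle|^2\le C_t\|\phi\|^2$.

Conversely, fix a nonzero $g=re^q\in V_q$, viewed as a function on $\mathbb C\setminus\{0\}$. For all sufficiently large $n$,
$$
\phi^{(n)}(z):=\frac{z^n}{\sqrt{n!}}\,g\!\left(\frac z{\sqrt n}\right)
$$
has the form (A1) with $\deg p\le n-t$. Its photon-number weights are
$$
|\langle n+j|\phi^{(n)}\rangle|^2=|\hat g(j)|^2\,\frac{(n+j)!}{n!\,n^j}.
$$
The last factor tends to one for each $j$, and it is nonincreasing in $n$ when $j\ge0$. Only finitely many negative $j$ occur. Dominated convergence therefore gives $\|\phi^{(n)}\|^2\to\|g\|_2^2$. Thus $\liminf_nf_{n-t}(|n\rangle)\ge|\hat g(0)|^2/\|g\|_2^2$, and Lemma 2 completes the proof. $\square$

### 3. Bounds on the constants

**Lemma 4.** $C_1\le(3+\sqrt3)/6$.

*Proof.* We may assume that $\varphi$ has mean zero. Set $U_l(\theta):=e^{i\varphi(\theta+2\pi l/3)}$ for $l=1,2,3$. Since $\varphi$ contains only the frequencies $\pm1$ and $\pm2$, we have $U_1U_2U_3=1$. The quantity $f:=\sum_{j\ge1}|\hat U_l(j)|^2$ does not depend on $l$. We may assume that $\delta:=2f-1$ is nonnegative.

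Let $u_1$ and $u_2$ be the parts of $U_1$ and $U_2$ with frequencies $j\ge1$, and let $u_3$ be the part of $U_3$ with frequencies $j\ge0$. Define
$$
w_l:=U_l-u_l,\qquad s_l:=\bar U_l(u_l-w_l).
$$
All these functions are smooth. Orthogonality of $u_l$ and $w_l$ gives
$$
\|s_l\|_2=1,\qquad\oint s_l=\|u_l\|_2^2-\|w_l\|_2^2\ge\delta. \tag{B1}
$$

The product $u_1u_2u_3$ has only positive frequencies, and $w_1w_2w_3$ has only negative ones, so both have mean zero. Substituting $u_l=U_l(1+s_l)/2$ and $w_l=U_l(1-s_l)/2$, we obtain
$$
0=4\oint(u_1u_2u_3+w_1w_2w_3)=1+\oint(s_1s_2+s_2s_3+s_3s_1). \tag{B2}
$$
Split each $s_l$ into its mean and a remainder. By Eq. (B1), the remainder has squared norm at most $1-\delta^2$. The Cauchy–Schwarz inequality then gives $\operatorname{Re}\oint s_ls_{l'}\ge\delta^2-(1-\delta^2)$. Equation (B2) implies $0\ge1+3(2\delta^2-1)$, that is, $\delta\le1/\sqrt3$. $\square$

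**Lemma 5.** *$C_1>0.684$, and $C_t\ge2/3$ for every $t$.*

*Proof.* For $\varphi=2.5\sin\theta-1.1\sin2\theta$, the Jacobi–Anger expansion shows that the $j$th Fourier coefficient of $e^{i\varphi}$ is the Bessel series $\sum_{l\in\mathbb Z}J_{j+2l}(2.5)J_l(1.1)$. For $j=1,2,3,4$, its values are, to within $10^{-4}$,
$$
0.6674,\qquad0.4381,\qquad-0.1313,\qquad-0.1728 .
$$
The squares of these four coefficients sum to more than $0.684$.

For the second claim, let $X_\lambda$ be the integer random variable whose probabilities are the squared moduli of the Fourier coefficients of $e^{i\lambda\varphi}$. As $\lambda\to\infty$,
$$
\mathbb E\,e^{iyX_\lambda/\lambda}=\oint e^{i\lambda[\varphi(\theta+y/\lambda)-\varphi(\theta)]}\longrightarrow\oint e^{iy\varphi'(\theta)} .
$$
Hence $X_\lambda/\lambda$ converges in distribution to $\varphi'(\theta)$ with $\theta$ uniform, and $C_t\ge\Pr(\varphi'>0)$. Now take
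$$\varphi'=-\cos\theta-\cos2\theta=(1-2\cos\theta)(1+\cos\theta),$$
which is positive on two thirds of the circle (compare the extremal problem of Ref. [13]). $\square$

### 4. Proof of the main-text theorem

If $\psi$ has exactly $n$ photons, then $|\langle\psi|\phi\rangle|^2\le\|\phi_n\|^2$. Lemmas 1 and 3 therefore give Eq. (2), as well as the photon-counting witness of Sec. III. Appending a vacuum mode and applying Lemma 1 with $m=2$ gives
$$
f_k(|n\rangle)\le f_k(|n\rangle\otimes|0\rangle)\le f_{k+1}(|n+1\rangle),
$$
which proves monotonicity. Lemma 3 gives the limit, and Lemmas 4 and 5 give the numerical bounds. $\square$

## C. EXPONENTIAL SEPARATION AND PROOF OF THEOREM 2

We bound the fidelity by an exponential moment of a classical quadratic form and then estimate that moment.

Fix a normalized state $\phi=pe^Q$ of rank at most $k$. In real coordinates, write
$$
h(z):=2\operatorname{Re}Q(z)=z^TAz+2b\cdot z .
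$$
Here, $A$ is real symmetric, $\|A\|<1$, and $J^TAJ=-A$. The density $\mu:=e^h\gamma_1$ is proportional to a Gaussian density with covariance $\Sigma=\frac12(1-A)^{-1}$, and $\int|p|^2\mu=1$.

### 1. Fidelity as an exponential moment

**Lemma 6.** *For $\epsilon>0$, we have $\int|p|^2\,(\mu*\gamma_\epsilon)\le(1+\epsilon)^k$.*

*Proof.* Let $g$ be a holomorphic polynomial of degree at most $l$, and let $\nabla g$ be its gradient in real coordinates. Expansion in the Hermite polynomials of $\mu$ gives
$$\int(\nabla g)^*\Sigma\,\nabla g\,\mu\le l\int|g|^2\mu.$$
By the Cauchy–Riemann equations, $J\nabla g=-i\nabla g$. We may therefore replace $\Sigma$ on the left by
$$
\tfrac12(\Sigma+J^T\Sigma J)=\tfrac12(1-A^2)^{-1}\ge\tfrac12 .
$$
Since $|\nabla g|^2=2\sum_j|\partial_jg|^2$ with $\partial_j=\partial/\partial z_j$, we obtain
$$
\sum_j\int|\partial_jg|^2\mu\le l\int|g|^2\mu. \tag{C1}
$$
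Taylor expansion and orthogonality of monomials give
$$
\int|p(z+w)|^2\gamma_\epsilon(w)\,dw=\sum_{l=0}^k\frac{\epsilon^l}{l!}\sum_{j_1,\dots,j_l}|\partial_{j_1}\cdots\partial_{j_l}p(z)|^2 .
$$
Integrating against $\mu$ and applying Eq. (C1) repeatedly bounds the $l$th term by $\binom kl\epsilon^l$. $\square$

**Lemma 7.** *Let $0<\delta<1/2$, $x=1-\delta$ and $s=1/x$. Let $\psi$ be a state of exactly $n$ photons, and let $Z$ have the probability density $s^{-n}|\psi|^2\gamma_s$. Then*
$$
|\langle\psi|\phi\rangle|^2\le x^{n-k}\,\mathbb E\exp\!\Big[\delta\big(Z^TKZ+v\cdot Z-\tfrac12|b|^2\big)\Big], \tag{C2}
$$
*where $K=(1+x)A-\frac12x^2A^2$ and $v=2b-xAb$.*

*Proof.* Completing the square gives $\mu*\gamma_{s-1}=\omega\gamma_s$, where
$$\omega(z):=\int e^{h(xz+w)}\gamma_\delta(w)\,dw.$$
With $y:=xAz+b$, Gaussian integration yields
$$
\omega(z)=\det(1-\delta A)^{-1/2}\exp\!\big[h(xz)+\delta\,y^T(1-\delta A)^{-1}y\big]\ge\exp\!\big[h(xz)+\tfrac\delta2|y|^2\big].
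$$
Here, $\det(1-\delta A)\le1$ because the spectrum of $A$ is symmetric about zero. It follows that
$$
h(z)-\ln\omega(z)\le\delta\big(z^TKz+v\cdot z-\tfrac12|b|^2\big). \tag{C3}
$$

Since $\psi$ is homogeneous of degree $n$, we have $s^n\langle\psi|\phi\rangle=\int\bar\psi\,pe^Q\gamma_s$. This integral converges because $|\phi(z)|\le e^{|z|^2/2}$ and $s<2$. The Cauchy–Schwarz inequality and Lemma 6 give
$$
s^{2n}|\langle\psi|\phi\rangle|^2\le\int|p|^2\omega\gamma_s\ \int|\psi|^2\frac{e^h}{\omega}\gamma_s\le s^{k+n}\,\mathbb E\,\frac{e^{h(Z)}}{\omega(Z)} .
$$
Equation (C3) completes the proof. $\square$

### 2. Moment estimate for independent modes

The next lemma is a Hanson–Wright estimate for two-dimensional blocks. Its proof follows the decoupling argument of Ref. [14].

**Lemma 8.** *Let $Y=(Y_1,\dots,Y_m)$ have independent, rotation-invariant components in $\mathbb R^2$, with $\mathbb E|Y_j|^2=1$ and $\mathbb E|Y_j|^{2l}\le l!$ for all $l$. For $u\in\mathbb R^{2m}$ and real symmetric $T$ with $\|T\|\le1/9$,*
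$$
\ln\mathbb E\,e^{Y^TTY+u\cdot Y}\le\tfrac12\operatorname{Tr}T+18\|T\|_F^2+\tfrac34|u|^2 .
$$

*Proof.* We bound the linear, block-diagonal and off-diagonal parts separately, assuming only $\|T\|\le1/3$.

For the linear part, averaging over angles gives
$$
\mathbb E\,e^{u\cdot Y}=\prod_j\sum_{l\ge0}\frac{(|u_j|/2)^{2l}\,\mathbb E|Y_j|^{2l}}{l!^2}\le e^{|u|^2/4}. \tag{C4}
$$

For a diagonal block, $X_j:=Y_j^TT_{jj}Y_j$ has mean $\frac12\operatorname{Tr}T_{jj}$ and satisfies $\mathbb E|X_j|^l\le l!\,\|T_{jj}\|^l$. Hence $\mathbb E\,e^{X_j}\le1+\frac12\operatorname{Tr}T_{jj}+2\|T_{jj}\|^2$, and
$$\ln\mathbb E\,e^{\sum_jX_j}\le\tfrac12\operatorname{Tr}T+2\|T\|_F^2.$$

The off-diagonal part is the average of $4Y_S^TT_{S,S^c}Y_{S^c}$ over a uniformly random set $S$ of modes. By Jensen's inequality, it suffices to treat a fixed $S$. Equation (C4) allows us to replace first $Y_S$ and then $Y_{S^c}$ by Gaussian vectors of covariance $1/2$ without decreasing the exponential moment. That moment is then
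$$
\det\!\big(1-4T_{S,S^c}^TT_{S,S^c}\big)^{-1/2}\le e^{4\|T\|_F^2}.
$$

Applying these three bounds to $3T$ and $3u$ and using Hölder's inequality proves the claim. $\square$

### 3. Proof of the main-text theorem

Apply Lemma 7 with $\psi=|\mathbf n\rangle$, $k=n-t$ and $\delta=10^{-4}/d$. The components $Z_j$ are independent and rotation invariant, and $|Z_j|^2/s$ has the gamma distribution of shape $n_j+1$. Write $Z=\Lambda^{1/2}Y$ with $\Lambda:=\bigoplus_js(n_j+1)I_2$. Then $\|\Lambda\|\le4d$, and $Y$ satisfies the hypotheses of Lemma 8 because
$$
\mathbb E|Y_j|^{2l}=\prod_{i=0}^{l-1}\Big(1+\frac{i}{n_j+1}\Big)\le l!.
$$

Set $T:=\delta\Lambda^{1/2}K\Lambda^{1/2}$, $u:=\delta\Lambda^{1/2}v$ and $a:=\operatorname{Tr}(\Lambda A^2)$. Since $\Lambda$ commutes with $J$ and $J^TAJ=-A$, we have $\operatorname{Tr}(\Lambda A)=0$. Using $x>1/2$, $K^2\le\frac{25}4A^2$ and $|v|\le3|b|$, we obtain $\|T\|\le10d\delta<1/9$ and
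$$
\tfrac12\operatorname{Tr}T\le-\frac{\delta a}{16},\qquad\|T\|_F^2\le25d\delta^2a,\qquad|u|^2\le36d\delta^2|b|^2 .
$$
By Lemma 8, the logarithm of the expectation in Eq. (C2) is at most
$$
\delta a\big(450d\delta-\tfrac1{16}\big)+\delta|b|^2\big(27d\delta-\tfrac12\big)\le0 .
$$
Therefore $|\langle\mathbf n|\phi\rangle|^2\le(1-\delta)^t\le e^{-10^{-4}t/d}$. $\square$

## D. ASYMPTOTIC RATE AND PROOF OF THEOREM 3

By Williamson's theorem and Gaussian invariance, we may assume that $\psi$ has zero mean and covariance matrix $\bigoplus_j\nu_jI_2$. Its mean photon number is then $\bar n(\psi)$. The difficulty is that the Gaussian unitary in Eq. (A2) may entangle all $L$ copies. We handle this by bounding the characteristic function $\chi(\xi):=\langle\psi|\hat D(\xi)|\psi\rangle$, where $\hat D$ is the displacement operator, by a mixture of Gaussian functions.

### 1. Gaussian majorant and decoupling of copies

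**Lemma 9.** *For every $0<\vartheta<1$, there is $0<q<1$ such that*
$$
|\chi(\xi)|\le1-q+q\exp\!\Big[-\frac{\vartheta}{2q}\sum_j\nu_j|\xi_j|^2\Big]\qquad(\xi\in\mathbb C^m).
$$

*Proof.* Finite second moments give $|\chi(\xi)|=1-\frac12\sum_j\nu_j|\xi_j|^2+o(|\xi|^2)$. For every $q$, the right-hand side of the claim is at least $1-\frac\vartheta2\sum_j\nu_j|\xi_j|^2$. The claim thus holds on a ball around zero whose radius does not depend on $q$.

The function $\chi$ is continuous and vanishes at infinity, as one sees by approximating $\psi$ with finite sums of Fock states. Also, $|\chi(\xi)|<1$ for $\xi\ne0$, since a nontrivial displacement has no normalizable eigenvector. Hence $|\chi|\le1-q$ outside the ball for sufficiently small $q$. $\square$

**Lemma 10.** *Let $\xi$ be a centered real Gaussian vector with covariance $\tau I$, let $S$ be symplectic, and let $w_j\ge0$. Then*
$$
\mathbb E\exp\!\Big[-\frac12\sum_jw_j|(S\xi)_j|^2\Big]\le\prod_j(1+\tau w_j)^{-1},
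$$
*where $j$ runs over the modes.*

*Proof.* Set $W:=\bigoplus_j\tau w_jI_2$ and $\Gamma:=SS^T$. The left-hand side equals $\det(1+W\Gamma)^{-1/2}$. Since $J\Gamma J^T=\Gamma^{-1}$ and $J$ commutes with $W$, we have $\det(1+W\Gamma)=\det(1+W\Gamma^{-1})$. Expanding both in principal minors, indexed by sets $\mathcal I$ of coordinates, gives
$$
\det(1+W\Gamma)=\sum_{\mathcal I}\det W_{\mathcal I}\;\frac{\det\Gamma_{\mathcal I}+\det(\Gamma^{-1})_{\mathcal I}}{2}.
$$
The Schur complement formula gives $(\Gamma^{-1})_{\mathcal I}\ge(\Gamma_{\mathcal I})^{-1}$, so each fraction is at least one. Thus $\det(1+W\Gamma)\ge\det(1+W)=\prod_j(1+\tau w_j)^2$. $\square$

### 2. Proof of the main-text theorem

For $R>\bar n(\psi)$, take $\hat G$ to be the identity in Eq. (A2). The total photon number is a sum of $L$ independent, identically distributed variables of mean $\bar n(\psi)$. The law of large numbers gives the first claim.

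For $R<\bar n(\psi)$, choose $0<\vartheta<1$ with $\vartheta\sum_j\nu_j-m>2R$, and take $q$ from Lemma 9. Let $0<\tau<1$ and $x:=(1-\tau)/(1+\tau)$. On $mL$ modes, the characteristic function of a thermal state gives
$$
x^{\hat N}=(1+\tau)^{mL}\,\mathbb E\,\hat D(\xi),
$$
where $\hat N$ is the total photon number and $\xi$ is a centered Gaussian vector with real covariance $\tau I$.

Any Gaussian unitary $\hat G$ conjugates $\hat D(\xi)$ to a phase times $\hat D(S\xi)$, with $S$ symplectic. Since $\hat\Pi_{\le\lfloor RL\rfloor}\le x^{\hat N-RL}$, we obtain
$$
\langle\psi^{\otimes L}|\hat G\hat\Pi_{\le\lfloor RL\rfloor}\hat G^\dagger|\psi^{\otimes L}\rangle\le x^{-RL}(1+\tau)^{mL}\;\mathbb E\prod_{l=1}^L\big|\chi\big((S\xi)^{(l)}\big)\big|,
$$
where $(S\xi)^{(l)}$ collects the coordinates of copy $l$.

We apply Lemma 9 to each factor, expand the product, and apply Lemma 10 to each resulting term. Summing the terms again gives $f_{\lfloor RL\rfloor}(\psi^{\otimes L})\le\lambda(\tau)^L$, with
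$$
\lambda(\tau):=x^{-R}(1+\tau)^m\Big[1-q+q\prod_{j=1}^m\Big(1+\frac{\tau\vartheta\nu_j}{q}\Big)^{-1}\Big].
$$
This expression depends on neither $\hat G$ nor $L$. As $\tau\to0$,
$$
\lambda(\tau)=1-\tau\Big(\vartheta\sum_j\nu_j-m-2R\Big)+O(\tau^2).
$$
Hence $\lambda(\tau)<1$ for sufficiently small $\tau$, and the second claim holds with $c'=-\ln\lambda(\tau)$. $\square$
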